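# WIDEN: Near-Tight Bounds for Directed Goal Selection in Smooth Mazes without Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Diaz-Bone et al. (2025) prove that an agent with noisy value feedback can make a target at distance $D$ achievable in $\widetilde O(Dd^2/\kappa^3)$ episodes, where $\kappa$ is the rate at which its achievable set expands. They assume that the optimal values are linear in $d$ known features. We show that no features are needed when the goal space is an unknown maze in $\mathbb R^m$ whose walls are smooth at scale $\kappa$. For unbiased feedback with noise level $R$, large $m$, $D\ge C\kappa$ and $m^{-1/2}\le R/\kappa\le e^{m/200}$, the minimax number of episodes is $\widetilde\Theta(Dm^2R^2/\kappa^3)$. The lower bound comes from a helical maze whose corridors erase information about the doors ahead. The upper bound comes from WIDEN, a rule that repeatedly doubles the radius at which it probes the value function. We also locate the tolerable bias of the feedback up to a logarithm. Bias $c\kappa/m$ leaves the upper bound unchanged, whereas bias $\omega(\kappa\log m/m)$ forces superpolynomially many episodes.

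## 1 Introduction

An agent with a single hard task can practise on nearby goals and use a critic to judge which of them lead toward the task. Diaz-Bone et al. [11] turn this idea into a goal selection method, DISCOVER. In their model, selecting a goal returns a noisy reading of its value and makes its neighbourhood achievable. Their bound of $\widetilde O(Dd^2/\kappa^3)$ episodes does not involve the volume of the goal space, and they illustrate its meaning with mazes of growing dimension $m$.

Their theorem, however, concerns the number $d$ of known features in which the optimal values are linear. An agent in an unknown maze has no such features. Even without walls, the functions $g\mapsto|g-p|$ span an infinite-dimensional space as $p$ varies. It is therefore unclear whether the feedback removes the curse of dimensionality, or whether the features do.

We keep the feedback and expansion model of [11] and replace linearity by a condition on the walls. **In smooth mazes the feedback suffices: the same rate holds with $m$ in place of $d$, and for this class it is optimal up to logarithms in the regime below.**

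Our contributions, all for mazes in $\mathbb R^m$ with walls smooth at scale $\kappa$, are:

1. We give a rule that needs $\widetilde O\big(\frac D\kappa(m+\frac{m^2R^2}{\kappa^2})\big)$ episodes when $D\ge\kappa$ and the feedback has bias at most $c\kappa/m$.
2. We construct mazes in which every agent needs $\widetilde\Omega(Dm^2R^2/\kappa^3)$ episodes, for large $m$, $D\ge C\kappa$ and $m^{-1/2}\le R/\kappa\le e^{m/200}$.
3. For large $m$, we show that bias $\zeta\in[C\kappa\log m/m,\ \kappa]$ can force $\exp(cm\zeta/\kappa)$ episodes, even without noise.

## 2 Related Work

**Goal selection.** The closest result is the guarantee for DISCOVER [11]. Its class of instances and ours are incomparable: it allows general geometry with linear values, while we allow nonlinear values with Euclidean geometry. In particular, our lower bounds make no claim about the linear class. Guarantees for multi-goal exploration [19] concern learning all nearby goals.

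**Search in unknown spaces.** Without a value signal, navigation with fixed clearance can require travel of order $D^m$ [5]. Search with predicted distances has been studied in graphs [4] and in Euclidean space [7], where adversarial multiplicative errors lead to costs exponential in the dimension. Generic bounds for Lipschitz bandits [13] are also exponential in the dimension. We know of no earlier near-matching bounds for noisy value feedback in mazes.

**Optimization from function values.** We use the spherical gradient estimator of [12, 17] and the classical semiconcavity of distance functions [8]. Lemma A.1 is a version of the fact that a convex function is almost linear near a random point [6, 15]. Known rates for nonsmooth nonconvex problems [14] concern stationarity after averaging gradients over a neighbourhood, which in a maze can hold far from the target. The new step in our upper bound is the doubling argument of Lemma A.2.

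**Lower bound techniques.** A quadratic cost in the dimension for learning one hidden direction is familiar [10, 16], as is bounding mutual information by Fisher information [1]. Our task is to charge this cost repeatedly inside one smooth maze. For this we use the hole-filling argument of Widman [20]. Hiding structure beneath an oracle's error by concentration appears in [18]. We combine that idea with the superconcentration of maxima [9].

## 3 Problem Setting

A *maze* is a closed connected set $\mathcal G\subseteq\mathbb R^m$, $m\ge2$. We write $d^\star(g,g')=-V^\star(g,g')$ for the length of a shortest path in $\mathcal G$. The start $s_0$ and the target $g^\star$ satisfy $d^\star(s_0,g^\star)\le D$.

**Assumption 1 (Smooth walls).** Every $p\in\partial\mathcal G$ has a unit vector $\nu_p$ such that the closed ball $B(p+\kappa\nu_p,\kappa)$ lies in $\mathcal G$ and the interior of $B(p-\kappa\nu_p,\kappa)$ is disjoint from $\mathcal G$.

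The volume, the topology and the number of dead ends are unrestricted.

**Assumption 2 (Expansion).** Initially $\mathcal G_0=\{s_0\}$. In episode $t$, the agent selects $g_t\in\mathcal G_{t-1}$ and observes
$$\mathcal G_t=\mathcal G_{t-1}\cup\{g\in\mathcal G: d^\star(g_t,g)\le\kappa\}.$$

**Assumption 3 (Feedback).** For a known $\alpha\in[0,\frac14]$, the agent also observes
$$y_t=r^\star(g_t)+b(g_t)+\varepsilon_t,\qquad r^\star(g)=\alpha V^\star(s_0,g)+(1-\alpha)V^\star(g,g^\star).$$
The bias $b$ is an unknown measurable function with $|b|\le\zeta$. The noise $\varepsilon_t$ is $R$-sub-Gaussian given $g_t$ and the past, including the agent's random choices so far.

The agent knows $\kappa$, $R$ and the coordinates of $s_0$ and $g^\star$. Its cost is $N=\min\{t:g^\star\in\mathcal G_t\}$.

For $\zeta=0$, Assumptions 2 and 3 are the formal expansion and feedback rules of [11], with the smallest expansion they allow and their factor $1-\alpha$ absorbed into $\kappa$. Our range of $\alpha$ contains their suggested value $0.1$.

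## 4 WIDEN

Away from the walls and the target, $V^\star(\cdot,g^\star)$ has slope one, and it becomes locally convex when a quadratic is added. This suggests gradient ascent. The difficulty is the radius at which to probe.

When many routes compete, their directions can cancel in an average over a large ball. A radius of order $\kappa/\sqrt m$ around a random point avoids this. At that radius, however, the usual estimator needs order $m^3R^2/\kappa^2$ readings for constant accuracy.

WIDEN starts at the small radius and learns the direction only weakly. It then takes a short step, which makes the routes ahead dominate their competitors on a ball twice as large. Writing $h_j$ for the radius and $\hat G_j$ for the gradient estimate, in normalized units, the update is
$$\boxed{\;x_{j+1}=x_j+Kh_j^2\,\hat G_j,\qquad h_{j+1}=2h_j.\;}$$
Every stage uses the same number of readings, and $O(\log m)$ stages give progress of order $\kappa$.

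### 4.1 The Algorithm

Let $K=10^5\log_2(2m)$, and let $J\ge0$ be the least integer with $2^{-J}K^{-1/2}\le10^{-3}m^{-1/2}$. For a noise level $\sigma$, put
$$h_j=2^{j-J}K^{-1/2},\qquad\eta_j=Kh_j^2=4^{j-J},\qquad n=\lceil K^2(6m+4m^2\sigma^2)\rceil .$$
We have not optimized any constants.

> **Algorithm 1: Ascend**, given noisy access to a function on $\mathbb R^m$.
> 1. Draw $x_0\sim\mathcal N(0,I/m)$.
> 2. For $j=0,\dots,J$:
>    - For $i=1,\dots,n$, draw a fresh uniform unit vector $U_i$ and request readings $y_i^\pm$ at $x_j\pm h_jU_i$.
>    - Set $\hat G_j=\frac{m}{2h_jn}\sum_i(y_i^+-y_i^-)U_i$ and $x_{j+1}=x_j+\eta_j\hat G_j$.
> 3. Return $x_{J+1}$.

Two adjustments adapt this routine to a maze. First, we remove the kink of $r^\star$ at $s_0$. Let $\psi(t)=\frac34\kappa+(t-\frac\kappa2)_+^2/\kappa$ for $t\le\kappa$ and $\psi(t)=t$ for $t\ge\kappa$. Put
$$f(g)=-\alpha\,\psi(d^\star(s_0,g))-(1-\alpha)\,d^\star(g,g^\star).$$
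The difference $f-r^\star$ vanishes outside $\mathcal G_1$ and is determined by $\mathcal G_1$, which contains a shortest path from $s_0$ to each of its points. So the agent can convert its feedback into readings of $f$.

Second, we stay at distance $\rho=10^{-8}\kappa$ from the walls. Let $\operatorname{ret}(y)$ be the point nearest to $y$ whose closed $\rho$-ball lies in $\mathcal G$. Whenever we use it, that ball is already achievable, so the agent can find $\operatorname{ret}(y)$ from $\mathcal G_t$. Let $\lambda=10^{-6}\rho$.

> **Algorithm 2: WIDEN.** Select $s_0$ and set $x=\operatorname{ret}(s_0)$. Then repeat the following round.
> 1. Select $x$.
> 2. Run Ascend with $\sigma=R/\lambda$. To answer a request at $v$, select $x+\lambda v$, obtain a reading $\tilde y$ of $f$, and return $\frac4{5\lambda}(\tilde y+2|\lambda v|^2/\rho)$.
> 3. As soon as a request or the output has $\lambda|v|>\rho/16$, abandon the round and keep $x$. Otherwise set $x\gets\operatorname{ret}(x+\lambda v_{\rm out})$.

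### 4.2 Theoretical Guarantee

**Informal Theorem 1** (formalized in Theorem A.5). *Under Assumptions 1–3 with $\zeta\le c\kappa/m$ and $D\ge\kappa$, with high probability WIDEN has*
$$N\le\widetilde O\Big(\frac{Dm}{\kappa}+\frac{Dm^2R^2}{\kappa^3}\Big).$$

The hidden logarithms involve only $m$ and the confidence level. The second term dominates once $R\ge\kappa/\sqrt m$.

## 5 Results

We now give two constructions that limit any further improvement.

**Insight 1: A smooth maze can force the agent to learn a new direction again and again.**

**Informal Theorem 2** (formalized in Theorem A.8). *Let $m$ be large, $D\ge C\kappa$ and $m^{-1/2}\le R/\kappa\le e^{m/200}$. Under Assumptions 1–3 with unbiased Gaussian feedback, every agent needs $\widetilde\Omega(Dm^2R^2/\kappa^3)$ episodes in some maze.*

We block a corridor by a sequence of walls, each with a door in a hidden direction. The obstacle to adding up their costs is that $V^\star(g,g^\star)$ depends on every door ahead of $g$. Readings collected at early doors might reveal the later ones.

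We prevent this by winding the corridor into a helix. Shortest paths are drawn to its innermost curve at an exponential rate. After a stretch of logarithmic length they all pass through almost the same point, so later doors have almost no effect on earlier readings.

**Insight 2: The critic's bias must be of order $\kappa/m$, up to a logarithm.**

The analysis in [11] assumes unbiased feedback, and its authors note that learned critics need not provide this. Informal Theorem 1 tolerates bias $c\kappa/m$. Little more is possible.

**Informal Theorem 3** (formalized in Theorem A.9). *Let $m$ be large and $C\kappa\log m/m\le\zeta\le\kappa$. Under Assumptions 1–3, every agent needs $\exp(\Omega(m\zeta/\kappa))$ episodes on some instance with $D=24\kappa$ and no noise.*

The maze is a single wall pierced by exponentially many tunnels, all of which lead to the target. From a typical point, the best tunnel is almost exactly as good as one could predict without knowing where the tunnels are. A small bias hides the difference.

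## 6 Conclusion

In smooth Euclidean mazes, directed goal selection needs no linear features. In the regime of Informal Theorem 2, its optimal cost is $\widetilde\Theta(Dm^2R^2/\kappa^3)$.

Like [11], we assume feedback about the value of a target that has not yet been reached. We show how accurate that feedback must be, but not how a critic could learn it. Our upper bound is for WIDEN and does not cover the optimistic rule of DISCOVER. Walls with corners, noise exponentially large in $m$, and the exact logarithmic factors remain open.

# Appendix A: Proofs

## A.1 Notation and Standard Facts

The letters $c,C,m_0$ denote positive universal constants. For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. For a Lipschitz function $F$, let $F_h(x)$ be its average over $B(x,h)$. Let $U$ be uniform on the unit sphere of $\mathbb R^k$. We use the following facts.

- **(F1)** $\nabla F_h(x)=\frac kh\,\mathbb E[F(x+hU)U]$ [12].
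- **(F2)** A 1-Lipschitz function of $U$ has variance at most $1/(k-1)$. For $k\ge3$ and positive Lipschitz $p$, we have $\operatorname{Ent}(p(U))\le\frac1{2(k-2)}\mathbb E[|\nabla p|^2/p]$ [2].
- **(F3)** For a unit vector $e$ and $t\ge0$, $\Pr(\langle U,e\rangle\ge t)\le\exp(-kt^2/2)$ [3]. Also $\frac1{2\sqrt k}\le\mathbb E|\langle U,e\rangle|\le\frac1{\sqrt k}$.
- **(F4)** If $H$ is convex and $X$ is symmetric, then $t\mapsto\mathbb EH(x+tX)$ is nondecreasing on $t\ge0$.
- **(F5)** (Fano.) If an event has probability at most $q<1$ under the product of the marginals of $(u,Y)$, then its true probability is at most $(I(u;Y)+\log2)/\log(1/q)$.

## A.2 Proof of Informal Theorem 1

Call $F:\mathbb R^m\to\mathbb R$ *steep* if it is convex and 1-Lipschitz and has, at every point, a subgradient of norm at least $1/5$. The parameters of Ascend satisfy
$$\frac1{2000\sqrt m}\le h_0\le\frac1{1000\sqrt m},\qquad h_J\le0.004,\qquad J\le2\log_2(2m).$$
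Two comparison inequalities are deferred to Lemma A.10.

**Lemma A.1.** *If $F$ is steep, then $\mathbb E|\nabla F_{h_0}(x_0)|\ge0.19$.*

*Proof.* Write $h=h_0$. Fix $x$ and a subgradient $a$ at $x$ with $|a|\ge1/5$. The function $H(v)=F_h(x+v)-F(x)-\langle a,v\rangle$ is convex and nonnegative. For a unit vector $e$ and $\tau=h/\sqrt m$,
$$\tau\langle\nabla H(0),e\rangle\le H(\tau e)+H(-\tau e)\le2\,\mathbb EH(2hU).$$
The last step is Jensen's inequality given the sign of $\langle U,e\rangle$, together with (F3) and (F4). Hence
$$|\nabla F_h(x)|\ge\frac15-\frac{2\sqrt m}h\big(\mathbb EF_h(x+2hU)-F(x)\big).$$
By Lemma A.10(a), the bracket has mean at most $5h^2$ at $x=x_0$. Finally, $10\sqrt m\,h\le0.01$. ∎

**Lemma A.2 (Improvement lemma).** *Run Ascend on a steep $F$. Suppose the readings have conditionally $\sigma$-sub-Gaussian noise and a bias function bounded by $10^{-7}/m$. Let $\Xi$ be the largest norm of a request or the output. Then*
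$$\mathbb EF(x_{J+1})\ge F(0)+\tfrac1{200},\qquad\|\Xi\|\le3 .$$

*Proof.* Put $G_j=\nabla F_{h_j}(x_j)$, $c_j=\|G_j\|\le1$ and $A_j=\mathbb EF_{h_j}(x_j)$. We show that $c_j$ stays large by bounding $A_j$ from both sides.

*Step 1: the estimator.* Write $\hat G_j=\bar G_j+Z_j$, where $Z_j$ collects the noise terms and has conditional mean zero. By (F1) and (F3), the conditional mean of $\bar G_j$ is within $\sqrt m\cdot10^{-7}/(mh_j)\le2\cdot10^{-4}2^{-j}$ of $G_j$.

The function $U\mapsto(F(x_j+h_jU)-F(x_j-h_jU))/(2h_j)$ is odd and 1-Lipschitz. By (F2), each of the $n$ terms averaged in $\bar G_j$ has conditional second moment at most $m^2(\sqrt{2/m}+1/\sqrt m)^2\le6m$. Therefore
$$\|\bar G_j-G_j\|\le e_j:=\frac1K+2\cdot10^{-4}\,2^{-j}.$$

*Step 2: a lower bound.* Convexity of $F_{h_j}$ gives
$$\mathbb EF_{h_j}(x_{j+1})\ge A_j+\eta_j\mathbb E\langle G_j,\hat G_j\rangle\ge A_j+\eta_j(c_j^2-e_j).\tag{1}$$
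By (F4), $F\le F_{h_j}\le F_{h_{j+1}}$. Hence
$$A_j\ge\mathbb EF(x_0)+\sum_{i<j}\eta_i(c_i^2-e_i).\tag{2}$$

*Step 3: an upper bound.* Write $x_j=x_0+W+\Delta$, where $W=\sum_{i<j}\eta_iZ_i$ and $\Delta=\sum_{i<j}\eta_i\bar G_i$. Convexity at $x_j$ gives
$$F_{h_j}(x_j)\le F_{h_j}(x_0+W)+\langle G_j,\Delta\rangle .$$
Stage $i$ contributes to $W$ a sum of $n$ terms of the form $\frac{Kmh_i}{2n}(\varepsilon^+-\varepsilon^-)U$.

Take the last term of $W$. Conditionally on its direction and the past, replace its two noise variables, the later one first, by independent copies of the variable $\omega$ from Lemma A.10(b). This does not decrease $\mathbb EF_{h_j}(x_0+W)$. The new term is independent of everything earlier, and integrating it out leaves a convex function. We can therefore repeat the replacement backwards through all terms.

The result is a rotation-invariant vector $\widetilde W$, independent of $x_0$, with
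$$\mathbb E|\widetilde W|^2\le\sum_{i<j}14\sigma^2n\Big(\frac{Kmh_i}{2n}\Big)^2\le\sum_{i<j}h_i^2\le\frac{h_j^2}3 .$$
Apply Lemma A.10(a) to $\widetilde W$ plus an independent uniform point of $B(0,h_j)$. Bound $\mathbb E\langle G_j,\Delta\rangle$ by Cauchy–Schwarz. This gives
$$A_j\le\mathbb EF(x_0)+\frac43h_j^2+c_j\sum_{i<j}\eta_i(c_i+e_i).\tag{3}$$

*Step 4: the gradient survives each doubling.* Combining (2) and (3),
$$\sum_{i<j}\eta_ic_i(c_i-c_j)\le\frac43h_j^2+2\sum_{i<j}\eta_ie_i\le8\eta_{j-1}e_j .$$
The last step uses $h_j^2=4\eta_{j-1}/K$, $\sum_{i<j}\eta_i\le\frac43\eta_{j-1}$ and $\sum_{i<j}\eta_i2^{-i}\le4\eta_{j-1}2^{-j}$.

Let $\mu=\min_{i<j}c_i$. If $\mu\ge\frac1{10}$ and $c_j<\mu$, the left side is at least $\eta_{j-1}(\mu-c_j)/10$, so $c_j\ge\mu-80e_j$. Now $c_0\ge0.19$ by Lemma A.1, and $80\sum_{j=1}^Je_j<0.02$. By induction, $c_j\ge\frac1{10}$ for all $j\le J$.

*Step 5: conclusion.* Each $c_j^2-e_j$ is at least $0.009$, and $\eta_J=1$. Also $\mathbb EF(x_0)\ge F(0)$ and $F\ge F_{h_J}-h_J$. So (1) and (2) give $\mathbb EF(x_{J+1})\ge F(0)+0.009-0.004$.

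Martingale increments are orthogonal, so $\|\eta_jZ_j\|\le h_j$. Hence $\|\Xi\|\le1+\sum_j\big(\eta_j(1+e_j)+h_j\big)+h_J\le3$. ∎

The next two lemmas supply the geometry.

**Lemma A.3.** *Let $B(x,\rho)\subseteq\mathcal G$ and $d^\star(x,g^\star)>\kappa$. There is a steep $F$ with*
$$F(v)=\tfrac4{5\lambda}\big(f(x+\lambda v)+2|\lambda v|^2/\rho\big)\qquad\text{whenever }\lambda|v|\le\rho/16 .$$

*Proof.* Translate so that $x=0$, and let $y,z\in B=B(0,\rho/16)$. Suppose $d^\star(z,o)\ge\rho/2$. A shortest path from $z$ to $o$ begins with a straight segment of length $\rho/2$, in some unit direction $a$. Thus
$$d^\star(y,o)\le|y-z-\tfrac\rho2a|+d^\star(z,o)-\tfrac\rho2\le d^\star(z,o)-\langle a,y-z\rangle+|y-z|^2/\rho .$$
Apply this to $o=g^\star$, and also to $o=s_0$ when $\psi'(d^\star(s_0,z))\ne0$. We have $0\le\psi'\le1$ and $\psi(t')\le\psi(t)+\psi'(t)(t'-t)+(t'-t)^2/\kappa$. We obtain a vector $a_z$ with
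$$f(y)\ge f(z)+\langle a_z,y-z\rangle-2|y-z|^2/\rho,\qquad\tfrac12\le1-2\alpha\le|a_z|\le1 .$$

So on $B$, the function $f(y)+2|y|^2/\rho$ has at each $z$ a supporting affine function with slope $a_z+4z/\rho$. This slope has norm in $[\frac14,\frac54]$. The closure of this family of affine functions is compact. Let $H$ be its pointwise maximum on $\mathbb R^m$, and put $F(v)=\frac4{5\lambda}H(\lambda v)$. ∎

**Lemma A.4 (Retreating is cheap).** *Let $y\in\mathcal G$ be at distance $t<\rho$ from $\partial\mathcal G$. Then $|\operatorname{ret}(y)-y|=\rho-t$. If also $d^\star(y,g^\star)\ge\kappa/2$, then*
$$f(\operatorname{ret}(y))\ge f(y)-4(\rho-t)\sqrt{\rho/\kappa}.$$

*Proof.* Let $p$ be a nearest wall point, $\nu=\nu_p$ and $\tau=\rho-t$. A ball in $\mathcal G$ that touches $p$ is tangent to the exterior ball at $p$. So $y=p+t\nu$, and the interior ball shows that $\operatorname{ret}(y)=y+\tau\nu$.

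For any wall point $p'$, disjointness of the interior and exterior balls gives $|p-p'\pm\kappa(\nu+\nu_{p'})|\ge2\kappa$. Adding the squares yields $|\nu-\nu_{p'}|\le|p-p'|/\kappa$. Hence if $|p-p'|\le\kappa$, then $\langle\nu,\nu_{p'}\rangle\ge\frac12$, and $p'+s\nu$ lies in the interior ball at $p'$ for $0\le s\le\kappa$. It follows that
$$q+s\nu\in\mathcal G\qquad\text{for all }q\in\mathcal G\cap B(p,\kappa/2)\text{ and }0\le s\le\kappa/2.\tag{4}$$

Let $\ell=\sqrt{\rho\kappa}$, and let $\gamma$ be a unit-speed shortest path from $y$ to a point $o$ with $d^\star(y,o)\ge\ell$. The exterior ball at $p$ gives $\langle\gamma(\ell)-p,\nu\rangle\ge-(2\ell)^2/(2\kappa)$, so $\langle\gamma(\ell)-y,\nu\rangle\ge-3\rho$.

By (4), the path $s\mapsto\gamma(s)+(1-s/\ell)\tau\nu$ joins $\operatorname{ret}(y)$ to $\gamma(\ell)$ inside $\mathcal G$. Using $\sqrt{1+u}\le1+u/2$, its length is at most
$$\ell-\frac\tau\ell\langle\gamma(\ell)-y,\nu\rangle+\frac{\tau^2}{2\ell}\le\ell+\frac{4\tau\rho}\ell .$$
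So retreating increases the distance to $o$ by at most $4\tau\sqrt{\rho/\kappa}$. Apply this to $g^\star$ and to $s_0$. If $d^\star(y,s_0)<\ell$, the term of $f$ containing $\psi$ does not change at all. ∎

**Theorem A.5.** *Let Assumptions 1–3 hold with $\zeta\le c\kappa/m$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, WIDEN satisfies*
$$N\le C\Big(\frac D\kappa+\log\frac2\delta\Big)\Big(m+\frac{m^2R^2}{\kappa^2}\Big)\log^3(2m).$$

*Proof.* Consider a round in which $g^\star$ is still not achievable after $x$ is selected. Then $d^\star(x,g^\star)>\kappa$, and all of $B(x,\rho)$ is achievable. Ascend receives readings of the function $F$ from Lemma A.3. Their noise level is at most $R/\lambda$, and for small $c$ their bias is at most $10^{-7}/m$.

For the analysis, let an abandoned run continue with noiseless readings of $F$, with the bias extended by zero outside the ball. Lemma A.2 applies to this run. The round is abandoned exactly when $16\lambda\Xi/\rho>1$.

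Let $y=x+\lambda v_{\rm out}$, or $y=x$ if the round is abandoned. Since $|F(v_{\rm out})-F(0)|\le\Xi$, in both cases
$$f(y)-f(x)\ge\frac{5\lambda}4\big(F(v_{\rm out})-F(0)\big)-\frac{5\lambda}4\,\Xi\cdot\frac{16\lambda\Xi}\rho-\frac{2\lambda^2\Xi^2}\rho .$$
The retreat has length at most $|y-x|\le\lambda\Xi$. By Lemmas A.2 and A.4, the conditional expected increase of $f$ in the round is at least
$$\frac\lambda{200}-\frac{198\lambda^2}\rho-12\lambda\sqrt{\rho/\kappa}\ge\frac\lambda{400}.$$

Each round changes $f$ by at most $\rho$. Initially $f\ge-D-\kappa$, and always $f\le0$. Both $\lambda$ and $\rho$ are fixed multiples of $\kappa$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ there are at most $C(D/\kappa+\log(2/\delta))$ such rounds. Each takes at most $1+2n(J+1)$ episodes. ∎

## A.3 Proof of Informal Theorem 2

**The corridor.** Let $k=m-3$. For $\varphi\in\mathbb R$ and $\xi=(\xi_1,\xi_2,w)\in\mathbb R^2\times\mathbb R^k$, put $\vartheta=(\varphi-\xi_2)/\sqrt2$ and $z=(\varphi+\xi_2)/\sqrt2$. Identify $(\varphi,\xi)$ with the point
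$$\big((1+\xi_1)\cos\vartheta,\ (1+\xi_1)\sin\vartheta,\ z,\ w\big)\in\mathbb R^m .$$
Let $Q(\xi)=(\xi_1-1)^2+\xi_2^2+|w|^2$. These coordinates are smooth and injective on $\{Q<2\}$, because there $1+\xi_1>\frac12$ and $|z-\vartheta|<2<\pi$.

The corridor is $\{Q\le1\}$. In it, $0\le\xi_1\le2$ and $|\xi|^2\le2\xi_1$. The Euclidean metric is $ds^2=d\varphi^2+|d\xi|^2+((1+\xi_1)^2-1)\,d\vartheta^2$. So in the corridor,
$$d\varphi^2+|d\xi|^2\le ds^2\le(1+\xi_1)^2(d\varphi^2+|d\xi|^2),\tag{5}$$
$$|\nabla\varphi|=\sqrt{\tfrac12\big(1+(1+\xi_1)^{-2}\big)}\le1-\xi_1/9 .\tag{6}$$
In particular, any two points of a full cross-section $\{\varphi=\text{const}\}$ are joined within it by a path of length at most 6.

**The doors.** Fix two smooth nonnegative functions.

- A bump $\beta$, supported on $[-1,1]$, with $\beta(0)=1$ and $t\beta'(t)<0$ for $0<|t|<1$.
- A profile $P$, equal to 2 on $(-\infty,\frac12]$ and to 0 on $[\frac34,\infty)$, such that $p^2+P(p)-1$ has only simple zeros.

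Let $T\ge10$ and $\varphi_j=2jT$. For unit vectors $u_1,\dots,u_M\in\mathbb R^k$, define
$$\mathcal G=\{\Phi\le1\},\qquad\Phi=Q(\xi)+\sum_{j=1}^M\beta(\varphi-\varphi_j)\,P(\langle w,u_j\rangle).$$
Wall $j$ blocks the corridor at $\varphi_j$, except for a door where $\langle w,u_j\rangle>\frac12$. Let $o_j$ be the point $((2j+1)T,0)$, and set $s_0=o_0$ and $g^\star=o_M$.

Near wall $j$, moving $\varphi$ away from $\varphi_j$ does not increase $\Phi$, and the curve $\xi=(1,0,0.8u_j)$ passes through the door. So $\mathcal G$ is connected, and $d^\star(s_0,g^\star)\le M(2T+16)$.

**Smoothness.** Suppose that $\Phi=1$ and $\nabla\Phi=0$ at a point whose nearest wall is $j$. Then $\xi_1=1$, $\xi_2=0$ and $w=pu_j$, where
$$p^2+\beta P(p)=1,\qquad2p+\beta P'(p)=0,\qquad\beta'P(p)=0 .$$
If $\beta P=0$, then $p=\pm1$ and $P'(p)=0$, a contradiction. Otherwise $\beta'=0$, so $\beta=1$ and $p$ is a multiple zero of $p^2+P(p)-1$, again a contradiction.

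Both $\Phi$ and $|\nabla\Phi|$ depend only on $(\varphi-\varphi_j,\xi_1,\xi_2,\langle w,u_j\rangle,|w|)$. By compactness, $|\nabla\Phi|\ge c$ on $\{\Phi=1\}$, and $\|\nabla^2\Phi\|_{\rm op}\le C$ on $\{Q<2\}$. These constants do not depend on $m,M,T$ or the $u_j$. Taylor's formula then gives Assumption 1 with a universal radius $\kappa_0\le\frac14$. We choose units so that $\kappa=\kappa_0$.

**Lemma A.6 (The corridor forgets).** *A shortest path that crosses the whole stretch $\{|\varphi-\varphi(o_i)|\le T-1\}$ passes within distance $\epsilon=16e^{-T/144}$ of $o_i$.*

*Proof.* Parametrize the path $\gamma$ by arclength, with $\varphi(\gamma(0))=\varphi(o_i)$. By (5), it stays in the stretch for $|t|\le T-1$, and the stretch is a full piece of the corridor. Put $a(t)=\xi_1(\gamma(t))$ and $E(t)=\int_{-t}^ta$.

Fix $5\le t\le T-1$, and let $\Delta=|\varphi(\gamma(t))-\varphi(\gamma(-t))|$. By (5), the coordinate segment between these two points has length at most $3\sqrt{\Delta^2+4}$. This is at least $2t\ge10$, so $\Delta\ge2$.

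The coordinate segment from $(\varphi,\xi)$ to $(\varphi\pm1,0)$ has length at most $(1+\xi_1)\sqrt{1+2\xi_1}\le1+4\xi_1$. Join $\gamma(-t)$ and $\gamma(t)$ to the curve $\xi=0$ in this way, and follow that curve in between. Since $\gamma$ is shortest,
$$2t\le\Delta+4a(t)+4a(-t)=\Delta+4E'(t).$$
On the other hand, (6) gives $\Delta\le2t-E(t)/9$. Hence $E\le36E'$ on $[5,T-1]$.

Since $E'\le4$, we have $E(T-1)\le144$, and so $E(5)\le144e^{-(T-6)/36}$. The function $a$ is 1-Lipschitz with values in $[0,2]$, so $a(0)^2\le E(5)$. Finally, $d^\star(\gamma(0),o_i)\le3\sqrt{2a(0)}\le16e^{-T/144}$. ∎

Now fix $j$ and all directions other than $u=u_j$. Write $\mathcal G^u$ for the maze and $r_u$ for its mean feedback. Let $\mathcal G^\circ\subseteq\mathcal G^u$ be the set with door $j$ closed, obtained by replacing $P(\langle w,u\rangle)$ by 2. Call a goal *early* if $j\ge2$ and $\varphi\le\varphi_{j-1}+1$.

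**Lemma A.7.** *Let $x\in\mathcal G^\circ$, and let $\theta$ be the angle between $u$ and $u'$. Then $|r_u(x)-r_{u'}(x)|\le15\theta$. If $x$ is early, then also $|r_u(x)-r_{u'}(x)|\le4\epsilon$.*

*Proof.* Let $\chi(\varphi)$ equal 1 for $|\varphi-\varphi_j|\le1$, equal 0 for $|\varphi-\varphi_j|\ge2$, and be linear in between. Let $\Psi$ rotate $w$ by the angle $\chi(\varphi)\theta$ in a plane containing $u$ and $u'$. Then $\Psi$ maps $\mathcal G^u$ onto $\mathcal G^{u'}$ and fixes $s_0$ and $g^\star$.

It stretches lengths by a factor of at most $1+\theta$ on the two pieces $\{1\le|\varphi-\varphi_j|\le2\}$ and preserves lengths elsewhere. By (5), each piece has diameter at most 7, so a shortest path grows by at most $14\theta$. The rotation arc from $x$ to $\Psi x$ lies in $\mathcal G^\circ$ and has length at most $\theta$. Exchanging $u$ and $u'$ completes the first claim.

Let $x$ be early. By Lemma A.6, $d^\star(x,g^\star)$ lies in $[S-4\epsilon,S]$, where
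$$S=d^\star(x,o_{j-1})+d^\star(o_{j-1},o_j)+d^\star(o_j,g^\star).$$
No shortest path makes an excursion of length $2(T-1)>6$ from a full cross-section and back to it. So the first term, the third term and $d^\star(s_0,x)$ do not involve wall $j$. The middle term involves only wall $j$. It is independent of $u$, because rotations of $w$ fix its endpoints. ∎

**Theorem A.8.** *Let $m\ge m_0$, $D\ge C\kappa$ and $m^{-1/2}\le R/\kappa\le e^{m/200}$. For every agent there is an instance satisfying Assumptions 1–3, with $b=0$ and independent $\mathcal N(0,R^2)$ noise, on which with probability at least $\frac12$,*
$$N\ge\frac{c\,Dm^2R^2}{\kappa^3\log(mD/\kappa)} .$$

*Proof.* Work in the units above. Take $T=C_1\log(mD)$ for a large constant $C_1$, and $M=\lfloor D/(2T+16)\rfloor$. If this gives $M=0$, take $M=1$ and $T=10$ instead. In that case no goal is early. Put
$$n=\lfloor10^{-5}m^2R^2\rfloor,\qquad N_0=\lfloor Mn/2\rfloor .$$
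For large $m_0$ we have $2\le n\le e^{k/64}$, and $N_0$ is at least the claimed bound.

Draw the $u_j$ independently and uniformly. It suffices to prove $\Pr(N\le N_0)\le\frac12$ for every deterministic agent.

Say that a goal *touches* door $j$ if $|\varphi-\varphi_j|\le2$ and $\langle w,u_j\rangle\ge\frac14$. Since $\kappa\le\frac14$, a goal that does not touch it has the same $\kappa$-ball whether the door is open or closed. Let $\mathcal E_j$ be the event that door $j$ is touched within $N_0$ episodes, by one of the first $n$ selections that are not early for $j$. We claim that $\Pr(\mathcal E_j)\le\frac14$.

*Removing the other sources of information.* Condition on all directions other than $u=u_j$. First, compute the achievable sets in $\mathcal G^\circ$, while keeping the means $r_u$. This changes no selection up to and including the first touch, so it preserves $\Pr(\mathcal E_j)$.

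Second, at early goals replace $r_u$ by $r_{u^\circ}$, for a fixed $u^\circ$. By Lemma A.7, the relative entropy between these two experiments over $N_0$ episodes is at most $8N_0\epsilon^2/R^2\le Mm^2\epsilon^2$. By Pinsker's inequality and the choice of $T$, the probability of $\mathcal E_j$ changes by at most $\frac18$.

*Bounding what remains.* Stop the second experiment after $N_0$ episodes or $n$ non-early selections, whichever comes first. Let $Y$ be its readings. The selected goals are functions of $Y$ alone.

The likelihood $p(Y\mid u)$ is positive and Lipschitz in $u$. Almost everywhere, its logarithmic gradient is $R^{-2}\sum_t\varepsilon_t\nabla_ur_u(g_t)$, summed over the non-early selections. This is a martingale sum. By (F2) and Lemma A.7,
$$I(u;Y)=\int\operatorname{Ent}\big(p(y\mid\cdot)\big)\,dy\le\frac{\mathbb E|\nabla_u\log p(Y\mid u)|^2}{2(k-2)}\le\frac{225\,n}{2(k-2)R^2}.$$
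If $u$ were independent of $Y$, then by (F3) a touch would have probability at most $ne^{-k/32}\le e^{-k/64}$. By (F5), its actual probability is at most $64(I(u;Y)+\log2)/k$, which is at most $\frac18$ for large $m$. This proves the claim.

*Summing over doors.* If $N\le N_0$, every door is touched within $N_0$ episodes. Up to the first touch of door $j$, the selections that are not early for $j$ have $\varphi_{j-1}+1<\varphi<\varphi_j$, with no lower limit when $j=1$. These ranges are disjoint. So at most $M/2$ doors use more than $n$ such selections, and at least $M/2$ of the events $\mathcal E_j$ occur. By Markov's inequality, this has probability at most $\frac12$. ∎

## A.4 Proof of Informal Theorem 3

**Theorem A.9.** *Let $m\ge m_0$ and $C\kappa\log m/m\le\zeta\le\kappa$. For every agent there is an instance satisfying Assumptions 1–3, with $D=24\kappa$ and no noise, on which $N\ge\exp(cm\zeta/\kappa)$ with probability at least $\frac12$.*

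*Proof.* Take $\kappa=1$, and write points as $(z,w)\in\mathbb R\times\mathbb R^k$ with $k=m-1$. Let $q(p)=\Pr(\langle U,e\rangle\ge p)$ for a unit vector $e\in\mathbb R^k$. The density of $\langle U,e\rangle$ is proportional to $(1-p^2)^{(k-3)/2}$. It follows that
$$q(p+s)\le q(p)\exp(-(k-3)ps)\qquad(p,s\ge0),\tag{7}$$
and that $L=\lceil1/q(0.1)\rceil\le\exp(k/20)$ for large $k$.

*The maze.* Draw independent uniform unit vectors $u_1,\dots,u_L$. By (F3), they are pairwise at distance at least 1, except with probability $\exp(-k/40)\le\frac14$. When they are, put
$$W=\{(0,w):|w-10u_i|\ge2\text{ for all }i\},\qquad\mathcal G=\{x:\operatorname{dist}(x,W)\ge1\}.$$
A wall point has the form $x'+\nu$, where $x'$ is its nearest point in $W$. The holes in $W$ are disjoint and have radius 2, so $\operatorname{dist}(x'+2\nu,W)=2$. The unit balls around $x'$ and $x'+2\nu$ verify Assumption 1.

The maze consists of the half-spaces $z\le-1$ and $z\ge1$, joined by $L$ disjoint tunnels. Let $s_0=(-2,0)$ and $g^\star=(2,0)$. They are at distance at most 24.

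*Its values.* Fix $x=(z,w)$ with $z\le-1$. Let $e=w/|w|$, or any unit vector if $w=0$. Both half-spaces are convex, so $d^\star(s_0,x)=|x-s_0|$ and
$$d^\star(x,g^\star)=\min_iH_x(\langle e,u_i\rangle).$$
Here $H_x(\langle e,u\rangle)$ is the distance when the only tunnel is at $10u$. By symmetry it depends on $u$ only through $\langle e,u\rangle$.

Translating the tunnel is equivalent to translating both endpoints, so this distance is 20-Lipschitz in $u$. Hence $H_x$ is 24-Lipschitz on $[-\frac12,\frac12]$. Define
$$r^\circ(x)=-\alpha|x-s_0|-(1-\alpha)\min_{|p|\le0.1}H_x(p),$$
which does not depend on the $u_i$.

Let $s=\zeta/24$. Call $x$ *typical* if the set $\{\langle e,u_i\rangle\}_i$ is within Hausdorff distance $s$ of $[-0.1,0.1]$. At a typical point, $|r^\star(x)-r^\circ(x)|\le\zeta$. Moreover, no tunnel is within distance 1 of it, since $|w-10u_i|\le3$ would force $\langle e,u_i\rangle>0.9$.

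*Almost every point is typical.* Put $\Lambda=(k-3)s/20$. By (7), some $|\langle e,u_i\rangle|$ exceeds $0.1+s$ with probability at most $2Lq(0.1+s)\le4\exp(-\Lambda)$.

Each interval of length $s$ in $[-0.1,0.1]$ has probability at least $q(0.1-s)-q(0.1)\ge\Lambda q(0.1)$, again by (7). So it contains no $\langle e,u_i\rangle$ with probability at most $\exp(-\Lambda)$. At most $m$ such intervals cover $[-0.1,0.1]$. Thus a fixed $x$ is atypical with probability at most $5m\exp(-\Lambda)$.

*The bias.* Set $b=r^\circ-r^\star$ at typical points and $b=0$ elsewhere. Run the agent in the half-space $z\le-1$ with feedback $r^\circ$. Its selections there are independent of the $u_i$.

With probability at least $\frac12$, the $u_i$ are separated and the first $\lfloor\exp(\Lambda)/(20m)\rfloor$ selections are all typical. On this event the real run is identical, and $g^\star$ does not become achievable. Averaging gives one fixed maze with the same guarantee. Since $\zeta\ge C\log m/m$, the number of selections is at least $\exp(cm\zeta)$. ∎

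## A.5 A Technical Lemma

**Lemma A.10.**

*(a) Let $F$ be convex and 1-Lipschitz, and let $x_0\sim\mathcal N(0,I/m)$. If $X$ is rotation invariant and independent of $x_0$, then $\mathbb EF(x_0+X)\le\mathbb EF(x_0)+\mathbb E|X|^2$.*

*(b) For each $\sigma$ there is a symmetric variable $\omega$ with $\mathbb E\omega^2\le7\sigma^2$ such that $\mathbb EH(\varepsilon)\le\mathbb EH(\omega)$ for every $\sigma$-sub-Gaussian $\varepsilon$ and every convex Lipschitz $H$.*

*Proof.* (a) Condition on $|X|=t$. Let $x_0'$ be an independent copy of $x_0$, and note that $\mathbb E|x_0'|\ge1/\sqrt2$. Jensen's inequality given the direction of $x_0'$, together with (F4), gives
$$\mathbb EF(x_0+tU)\le\mathbb EF(x_0+\sqrt2\,t\,x_0')=\mathbb EF\big(\sqrt{1+2t^2}\,x_0\big)\le\mathbb EF(x_0)+t^2 .$$

(b) The case $\sigma=0$ is trivial. Otherwise let $\omega$ be symmetric with $\Pr(|\omega|>t)=\min\{1,2\exp(-t^2/(4\sigma^2))\}$. Then $\mathbb E\omega^2=4(1+\log2)\sigma^2\le7\sigma^2$.

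Let $\varepsilon'$ be an independent copy of $\varepsilon$. It has mean zero, so $\mathbb EH(\varepsilon)\le\mathbb EH(\varepsilon-\varepsilon')$. The variable $\varepsilon-\varepsilon'$ is symmetric, and its absolute value is stochastically dominated by $|\omega|$. The claim follows because $H(t)+H(-t)$ is nondecreasing on $t\ge0$. ∎
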